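# Nonparametric Copula Estimation for Mixed Claim Data: A Short Proof of the Limit Theorem, With a Correction

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Insurance claims have an atom at zero and a continuous positive part. For such data, Yang (2020) proposed the partial empirical copula estimator and stated its Gaussian limit under estimated regression margins. In this article, we give a short proof of that theorem in corrected form. A correction is unavoidable: examples show that the printed limit omits the randomness of the estimator's denominator, and that pointwise differentiability of the drift is not enough. One argument yields both the correct limit of the estimator and, for the version with a nonrandom denominator, the printed limit. It assumes asymptotically linear parameter estimates, two Lipschitz conditions, and uniform differentiability of the corresponding drift. For the estimator itself, the last condition holds automatically when the marginal models are regular and the copula has continuous partial derivatives. The proof needs no entropy calculation and no density bound for the residuals.

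**KEYWORDS:** Copula regression; Cox–Snell residuals; Estimated parameters; Semicontinuous; Weak convergence

## 1. Introduction

An insurer that sells several coverages to one customer needs to know how the resulting claims depend on each other. Copulas allow this question to be studied after a regression model has been fitted to each coverage. Because many claims are zero, however, the residuals of Cox and Snell (1968) are not uniform, and their empirical distribution function does not estimate the copula. Yang (2020) removed the bias by dividing by the empirical distribution function of the fitted probabilities of no claim. The main result of that article, its Theorem 2.2, is a weak limit for this ratio.

The difficulty lies in the estimated marginal parameters. Their effect on empirical distribution functions was studied by Durbin (1973), by Loynes (1980) for generalized residuals, and by Ghoudi and Rémillard (1998) for pseudo-observations. The work closest to ours is van der Vaart and Wellner (2007). Their Theorem 2.1 requires the class indexed by both the argument and the parameter to be Donsker. Their Theorem 3.2 exploits monotonicity, but it uses entropy bounds and requires control of the small increments of the distribution of the *perturbed* residuals, which they single out as the restrictive condition.

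Yang (2020) introduced two assumptions in order to bound the densities of the perturbed residuals and probabilities of zero. The proofs are in an online supplement that we have not seen, so our comparison rests on the article and the general theory it cites. A density bound of this kind can fail in ordinary models. If an exponential severity with rate 1 is fitted with rate $\beta>1$, the residual has a density of order $(1-s)^{1/\beta-1}$ near $s=1$.

In this article, we obtain the control of increments by a reflection. When the residual distribution functions at $\beta_0+b$ and $\beta_0-b$ are added, the first-order terms cancel, leaving a Lipschitz function up to $o(|b|)$. Both summands are nondecreasing, so each has smaller increments than the sum. We have not found this observation in the literature above. What remains takes one grid and one exponential bound, a device that goes back to Bahadur (1966). The only empirical process limit theorem we quote is the classical one for an ordinary bivariate empirical distribution function.

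The theorem is false as printed, so we prove a corrected statement, on the same domain and in the same uniform sense. Section 2 states the results and compares their assumptions with the original ones. Section 3 gives the two counterexamples, and Section 4 concludes. The proofs are in the Appendix.

## 2. Methodology

### 2.1. Marginal Models

We observe $n$ iid copies of $(X,Y_1,Y_2)$ with law $P$, where $X$ contains the covariates and $Y_j\ge0$. The model for the distribution function of $Y_j$ given $X=x$ is $F_j(y|x,\beta)$, with $\beta\in B\subset\mathbb R^k$. It is continuous on $[0,\infty)$ and has an atom $p_j(x,\beta)=F_j(0|x,\beta)\in(0,1)$. The true value $\beta_0$ is interior to $B$, and a single copula $C$ satisfies

$$
\Pr(Y_1\le y_1,Y_2\le y_2\mid X)=C\{F_1(y_1|X,\beta_0),F_2(y_2|X,\beta_0)\}. \tag{1}
$$

We write $\mathbb P_n$ for the empirical measure, $\mathbb G_n=\sqrt n(\mathbb P_n-P)$, and $\mathbb G$ for the $P$-Brownian bridge. The norm $|\cdot|$ is the maximum norm, and vector inequalities are coordinatewise. Probabilities are outer probabilities where necessary.

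### 2.2. Nonparametric Copula Estimation

For $u=(u_1,u_2)$, define

$$
g_{u,\beta}=1\{F_j(Y_j|X,\beta)\le u_j,\ j=1,2\},\qquad h_{u,\beta}=1\{p_j(X,\beta)\le u_j,\ j=1,2\}.
$$

Let $p_0(u;\beta)=Ph_{u,\beta}$. We omit $\beta$ from the notation when it equals $\beta_0$. As in Yang (2020), $V=(m_1,1)\times(m_2,1)\subset(0,1)^2$ is a rectangle on which $p_0$ is bounded away from zero. The partial empirical copula estimator and its counterpart with a nonrandom denominator are

$$
\hat C(u;\beta)=\frac{\mathbb P_ng_{u,\beta}}{\mathbb P_nh_{u,\beta}},\qquad \tilde C(u;\beta)=\frac{\mathbb P_ng_{u,\beta}}{p_0(u)},
$$

with $0/0=0$.

We first derive the identity behind Yang's construction. Let $u\in[0,1]^2$. If $h_{u,\beta}=0$, then $g_{u,\beta}=0$. If $h_{u,\beta}=1$, continuity gives a largest $z_j\in[0,\infty]$ with $F_j(z_j|X,\beta)=u_j$, and then $g_{u,\beta}=1(Y_1\le z_1,Y_2\le z_2)$. By (1),

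$$
E(g_{u,\beta}\mid X)=h_{u,\beta}\,C(\tau),\qquad \tau_j=F_j(z_j|X,\beta_0). \tag{2}
$$

At $\beta_0$ we have $\tau=u$, so $Pg_u=C(u)p_0(u)$. Put

$$
\phi_{u,\beta}=g_{u,\beta}-C(u)h_{u,\beta}.
$$

Then $P\phi_u=0$ and, whenever the denominator is positive,

$$
\hat C(u;\beta)-C(u)=\frac{\mathbb P_n\phi_{u,\beta}}{\mathbb P_nh_{u,\beta}}. \tag{3}
$$

### 2.3. Asymptotic Results

We begin with known margins.

**Theorem 2.1.** The process $\sqrt n\{\hat C(\cdot;\beta_0)-C\}$ converges weakly in $\ell^\infty(V)$ to $u\mapsto\mathbb G\phi_u/p_0(u)$, whose covariance function is

$$
\frac{p_0(u\wedge v)\{C(u\wedge v)-C(u)C(v)\}}{p_0(u)p_0(v)}.
$$

The variance printed in Yang's Theorem 2.1 is larger by $C(u)^2\{1-p_0(u)\}/p_0(u)$.

For estimated margins, Yang's Assumptions 2.1–2.5 are as follows.

- (Y1) The estimator $\hat\beta$ is asymptotically efficient, with score $\dot l$ and information $I$.
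- (Y2) The copula has a bounded density on $V$ and continuous partial derivatives $C_1,C_2$.
- (Y3) Each $F_j$ is continuously differentiable in $y>0$, and $p_0(u;\beta)$ has continuous first and bounded second derivatives in $u$.
- (Y4) The functions $F_j$ and $p_j$ are uniformly Lipschitz in $\beta$.
- (Y5) The mean $Pg_{u,\beta}$ has a bounded derivative in $\beta$.

From (Y1)–(Y4) we keep only the following.

**Assumption 2.1.** $\sqrt n(\hat\beta-\beta_0)=\mathbb G_n\psi+o_P(1)$, where $P|\psi|^2<\infty$.

Under (Y1), $\psi=I^{-1}\dot l$.

**Assumption 2.2.** The function $p_0(\cdot;\beta)$ is Lipschitz on $[0,1]^2$, with a constant that does not depend on $\beta$ near $\beta_0$.

This follows from (Y3), with its bound taken over $u$ and $\beta$, because a function $f:(0,1)\to[0,1]$ with $|f''|\le K$ has $|f'|\le1+K$.

**Assumption 2.3.** $|F_j(y|x,\beta)-F_j(y|x,\gamma)|\le\alpha|\beta-\gamma|$ for all $j$, $x$, $y\ge0$, and $\beta,\gamma\in B$.

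This is (Y4). In place of (Y5), we say that a family $e_{u,\beta}$ has *drift* $\dot e$ if $\dot e:[0,1]^2\to\mathbb R^k$ is bounded and

$$
\sup_{u\in[0,1]^2}\bigl|Pe_{u,\beta_0+b}-Pe_u-b'\dot e(u)\bigr|=o(|b|),\qquad b\to0. \tag{4}
$$

For $e=g$, this is (Y5) at the single point $\beta_0$, taken uniformly in $u$.

**Theorem 2.2.** Let Assumptions 2.1–2.3 hold.

(a) If $\phi$ has drift $\dot\phi$, then $\sqrt n\{\hat C(\cdot;\hat\beta)-C\}$ converges weakly in $\ell^\infty(V)$ to

$$
u\mapsto\frac{\mathbb G\{\phi_u+\dot\phi(u)'\psi\}}{p_0(u)}.
$$

(b) If $g$ has drift $\dot g$, then $\sqrt n\{\tilde C(\cdot;\hat\beta)-C\}$ converges weakly in $\ell^\infty(V)$ to

$$
u\mapsto\frac{\mathbb G\{g_u+\dot g(u)'\psi\}}{p_0(u)}.
$$

With $\psi=I^{-1}\dot l$, the process in (b) is exactly the limit that Yang's Theorem 2.2 assigns to $\hat C$. The correction thus consists of replacing $g$ by $g-Ch$, in both the hypothesis and the limit, and taking the derivative uniformly in $u$. If $g$ and $h$ both have drifts, then $\dot\phi=\dot g-C\dot h$.

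The next result is not used in the proof of Theorem 2.2. It shows that the hypothesis of (a) comes for free in regular models. Let $f_j$ be the density of $F_j$ with respect to $\mu$, Lebesgue measure plus a unit mass at zero. Call the margins *regular* if there are $P$-integrable scores $\dot l_j$ such that

$$
E\int\bigl|f_j(y|X,\beta_0+b)-\{1+b'\dot l_j(X,y)\}f_j(y|X,\beta_0)\bigr|\,\mu(dy)=o(|b|). \tag{5}
$$

By the Cauchy–Schwarz inequality, (5) follows from differentiability in quadratic mean, the usual setting for (Y1).

**Proposition 2.1.** Let Assumptions 2.2 and 2.3 hold and let the margins be regular. Suppose that each $C_j$ exists and is continuous on $\{u\in[0,1]^2:0<u_j<1\}$, and set it to zero elsewhere. Then $\phi$ has drift

$$
\dot\phi(u)=-\sum_{j=1}^2C_j(u)\,E\bigl[\dot l_j\,h_u\,1\{F_j(Y_j|X,\beta_0)\le u_j\}\bigr].
$$

The condition on $C_j$ is the continuity in (Y2), made precise at the boundary as in Segers (2012). With that reading, the corrected limit holds for regular margins under (Y1)–(Y4) alone.

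## 3. Examples

Both examples satisfy (Y1)–(Y5), with the derivatives in $\beta$ taken pointwise. Let $X$ be uniform on $(0,1)^2$, $C(s,t)=st$, and $V=(1/4,1)^2$. Let $B$ be a small interval around $\beta_0=0$. With $w_j(y|x)=1-(1-x_j)e^{-y}$, take

$$
F_1(y|x,\beta)=S_\beta^{-1}\{w_1(y|x)\},\qquad F_2(y|x,\beta)=w_2(y|x),
$$

where $S_\beta$ is a smooth increasing bijection of $[0,1]$ and $S_0$ is the identity. Then

$$
\hat C(s,t;\beta)=\hat C(S_\beta(s),t;0),\qquad p_0(s,t;\beta)=S_\beta(s)t,\qquad Pg_{(s,t),\beta}=S_\beta(s)^2t^2. \tag{6}
$$

Hence (Y2)–(Y5) hold if $S_\beta'\ge1/2$ and both $S_\beta''$ and $\partial S_\beta/\partial\beta$ exist and are bounded.

### 3.1. The Denominator Changes the Limit

Let $S_\beta(s)=s+\beta\sin(2\pi s)$. The score at zero is $-\sin(2\pi X_1)/X_1$ if $Y_1=0$, and $-2\pi\cos\{2\pi w_1(Y_1|X)\}$ otherwise. It is bounded and centered, and $I>0$. Take any $\hat\beta=I^{-1}\mathbb P_n\dot l+o_P(n^{-1/2})$, so that (Y1) holds.

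At $u=(1/2,1/2)$, neither $\hat C(u;\beta)$ nor $Pg_{u,\beta}$ depends on $\beta$. The printed theorem therefore gives the asymptotic variance

$$
\frac{\operatorname{var}(g_u)}{p_0(u)^2}=\frac{(1/16)(15/16)}{1/16}=\frac{15}{16}.
$$

Now let $N=n\mathbb P_nh_u$. Given the covariates, $N\hat C(u;\hat\beta)$ is binomial with parameters $N$ and $1/4$, and $N/n\to1/4$. The true asymptotic variance is thus

$$
\frac{(1/4)(3/4)}{1/4}=\frac34,
$$

in agreement with Theorem 2.2(a).

### 3.2. Pointwise Differentiability Is Not Enough

Let $\chi$ be smooth and supported in $[1,2]$, with $\chi(3/2)=1$. For $\beta\ne0$, let

$$
S_\beta(s)=s+\beta\sin(2\pi s)+\beta\chi(z),\qquad z=(s-1/2)/|\beta|^{1/2}.
$$

The first two derivatives of the added term in $s$ are $O(|\beta|^{1/2})$ and $O(1)$. Its derivative in $\beta$ is the bounded function $\chi(z)-z\chi'(z)/2$. For fixed $s$, the term vanishes for all small $\beta$. Thus the score and the pointwise derivatives at zero are those of Section 3.1, and (Y1)–(Y5) hold with the same $\hat\beta$.

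Put $\mathbb Z_n(s)=\sqrt n\{\hat C(s,1/2;\hat\beta)-s/2\}$ and $s_n=1/2+(3/2)|\hat\beta|^{1/2}$. Then $s_n\to1/2$ in probability, and $S_{\hat\beta}(s_n)-s_n=\hat\beta\{1+o_P(1)\}$. The limit in Theorem 2.1 has continuous paths here, so (6) gives

$$
\mathbb Z_n(s_n)-\mathbb Z_n(1/2)=\tfrac12\sqrt n\,\hat\beta+o_P(1).
$$

This does not tend to zero, so $\mathbb Z_n$ has no weak limit with continuous paths. Both the printed limit and the corrected one have continuous paths, so neither holds. For $\tilde C$, the same calculation gives the increment $\sqrt n\,\hat\beta+o_P(1)$. Uniformity in (4) therefore cannot be dropped from either part of Theorem 2.2.

## 4. Conclusions

This article gave a short proof of the corrected limit theorem for the partial empirical copula estimator, under Assumptions 2.1–2.3 and a uniform drift. The saving comes from using the drift twice. It identifies the limit, as usual, and through reflection it also replaces a density bound for the perturbed residuals. The correction leaves the estimator and its $\sqrt n$ rate intact, but confidence bands and tests built from the limiting process should use Theorem 2.2(a).

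## Appendix: Proofs

We take $\beta_0=0$ and regard $C$ and $p_0(\cdot;\beta)$ as distribution functions on $\mathbb R^2$. The copula is Lipschitz there. Under Assumption 2.2 so is $p_0(\cdot;\beta)$, because $0<p_j<1$. A scalar added to a vector is added to each coordinate.

We quote Donsker's theorem in the plane (van der Vaart and Wellner 1996, Example 2.1.3). For iid copies of any random vector $Z\in\mathbb R^2$, the process $u\mapsto\mathbb G_n1(Z\le u)$ converges weakly in $\ell^\infty(\mathbb R^2)$ to a tight Gaussian process, whose paths are continuous if the distribution function of $Z$ is. This applies to both $g_u$ and $h_u$. Marginal tightness implies joint tightness, so the central limit theorem gives, for any square-integrable $\psi$,

$$
(\mathbb G_ng_\cdot,\ \mathbb G_nh_\cdot,\ \mathbb G_n\psi)\rightsquigarrow(\mathbb Gg_\cdot,\ \mathbb Gh_\cdot,\ \mathbb G\psi). \tag{A.1}
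$$

### A.1. Proof of Theorem 2.1

By (A.1), $\mathbb P_nh_u\to p_0(u)$ uniformly in probability. The convergence now follows from (3), (A.1), and Slutsky's lemma. For the covariance, expand $P\phi_u\phi_v$ using $g_ug_v=g_{u\wedge v}$, $h_uh_v=h_{u\wedge v}$, and $Pg_uh_v=C(u)p_0(u\wedge v)$, the last by (2). ∎

### A.2. Proof of Theorem 2.2

**Lemma A.1.** Let $Z_\beta\in[0,1]^2$ be measurable functions of one observation with $|Z_\beta-Z_\gamma|\le\alpha|\beta-\gamma|$, and put $q_{u,\beta}=1(Z_\beta\le u)$. Suppose that, for $\beta$ near zero and all $u\le v$ in $\mathbb R^2$,

$$
P(q_{v,\beta}-q_{u,\beta})\le K|v-u|+r(\beta),\qquad r(0)=0,\quad r(\beta)=o(|\beta|). \tag{A.2}
$$

If $\hat\beta=O_P(n^{-1/2})$, then $\sup_{u\in[0,1]^2}|\mathbb G_n(q_{u,\hat\beta}-q_{u,0})|=o_P(1)$.

Condition (A.2) plays the role of condition (19) of van der Vaart and Wellner (2007), who also use the shift inequality below.

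*Proof.* Whenever $\delta\ge|u-v|+\alpha|\beta-\gamma|$,

$$
q_{v-\delta,\gamma}\le q_{u,\beta}\le q_{v+\delta,\gamma}. \tag{A.3}
$$

Taking $\gamma=0$ and using (A.2) at zero only, we get

$$
P|q_{u,\beta}-q_{v,0}|\le2K(|u-v|+\alpha|\beta|). \tag{A.4}
$$

Fix $M$. It suffices to bound $\mathbb G_nD$ uniformly over all $D=q_{u,\beta}-q_{u,0}$ with $u\in[0,1]^2$ and $|\beta|\le M/\sqrt n$. Round each coordinate of $(u,\beta)$ toward zero to a multiple of $1/n$, and call the result $(v,\gamma)$. With $\delta=(1+\alpha)/n$, set

$$
D^\pm=q_{v\pm\delta,\gamma}-q_{v\mp\delta,0}.
$$

By (A.3), $D^-\le D\le D^+$. By (A.2), $P(D^+-D^-)\le4K\delta+r(\gamma)=o(n^{-1/2})$ uniformly. Hence

$$
|\mathbb G_nD|\le\max_\pm|\mathbb G_nD^\pm|+o(1).
$$

There are $O(n^{2+k/2})$ functions $D^\pm$. Each takes values in $\{-1,0,1\}$, and (A.4) gives $P(D^\pm)^2\le A/\sqrt n$ for a constant $A$. For $|x|\le1$ we have $e^x\le1+x+x^2$. So for any such function $f$ and $\theta=\pm n^{-1/4}$,

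$$
E\exp(\theta\sqrt n\,\mathbb G_nf)\le\bigl\{e^{-\theta Pf}(1+\theta Pf+\theta^2Pf^2)\bigr\}^n\le\exp(n\theta^2Pf^2)\le e^A.
$$

By Markov's inequality and a union bound, the probability that some $|\mathbb G_nD^\pm|$ exceeds $\varepsilon$ is $O\{n^{2+k/2}\exp(-\varepsilon n^{1/4})\}$, which tends to zero. ∎

*Proof of Theorem 2.2.* Let $e_{u,\beta}=g_{u,\beta}-\lambda C(u)h_{u,\beta}$, with $\lambda=1$ in part (a) and $\lambda=0$ in part (b).

*Reflection.* We apply the lemma to $h$ and to $g$. Assumption 2.3 gives the Lipschitz condition in $\beta$ for both, and Assumption 2.2 gives (A.2) for $h$. To verify (A.2) for $g$, add the expansions (4) at $\beta$ and $-\beta$:

$$
Pg_{u,\beta}+Pg_{u,-\beta}=C(u)\bigl\{2(1-\lambda)p_0(u)+\lambda p_0(u;\beta)+\lambda p_0(u;-\beta)\bigr\}+o(|\beta|).
$$

The remainder vanishes at $\beta=0$. It is uniform over $u\in\mathbb R^2$, since projecting $u$ onto $[0,1]^2$ changes none of the other terms. The main term on the right is Lipschitz in $u$, uniformly in small $\beta$. Both terms on the left are nondecreasing in $u$, so for $u\le v$ the increment of the first is at most the increment of their sum. This is (A.2) for $g$.

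*Expansion.* The lemma gives $\mathbb G_ne_{u,\hat\beta}=\mathbb G_ne_u+o_P(1)$ uniformly in $u$. By (4) and Assumption 2.1,

$$
\begin{aligned}
\sqrt n(\mathbb P_ne_{u,\hat\beta}-Pe_u)&=\mathbb G_ne_{u,\hat\beta}+\sqrt n\,P(e_{u,\hat\beta}-e_u)\\
&=\mathbb G_n\{e_u+\dot e(u)'\psi\}+o_P(1),
\end{aligned}
$$

again uniformly. Since $C$ and $\dot e$ are bounded, (A.1) shows that this converges weakly to $\mathbb G\{e_u+\dot e(u)'\psi\}$.

Division by $p_0(u)$ proves (b). For (a), identity (3) requires division by $\mathbb P_nh_{u,\hat\beta}$. This equals $p_0(u)+o_P(1)$ uniformly, by the lemma, (A.1), and (A.4). As $\inf_Vp_0>0$, Slutsky's lemma completes the proof. ∎

### A.3. Proof of Proposition 2.1

Let $J_{j,\beta}=1\{F_j(Y_j|X,\beta)\le u_j\}$. Let $\eta(\varepsilon)$ be the supremum of $E(\|\dot l_j\|_11_A)$ over $j$ and over events $A$ of probability at most $\varepsilon$. By integrability, $\eta(\varepsilon)\to0$ as $\varepsilon\to0$. All remainders below are uniform in $u$.

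By (2), $P\phi_{u,\beta}=E[h_{u,\beta}\{C(\tau)-C(u)\}]$. On $\{h_{u,\beta}=1\}$ we have $\tau_j=E(J_{j,\beta}\mid X)$ and $|\tau-u|\le\alpha|\beta|$. Integrating the expansion in (5) over $[0,\infty)$ gives $E(\dot l_j\mid X)=0$. Integrating it over $[0,z_j]$ gives

$$
h_{u,\beta}(\tau_j-u_j)=-\beta'E(\dot l_jh_{u,\beta}J_{j,\beta}\mid X)+R_j,\qquad E|R_j|=o(|\beta|). \tag{A.5}
$$

Let $\omega_j=\sup\{|C_j(v)-C_j(u)|:|v-u|\le\alpha|\beta|\}$, so that $\omega_j\le1$. The mean value theorem, applied to one coordinate at a time, yields

$$
\Bigl|P\phi_{u,\beta}-\sum_jC_j(u)E\{h_{u,\beta}(\tau_j-u_j)\}\Bigr|\le\sum_j\omega_jE(h_{u,\beta}|\tau_j-u_j|).
$$

Following Segers (2012), we treat the interior and the boundary separately. If $\varepsilon\le u_j\le1-\varepsilon$, uniform continuity gives $\omega_j\to0$, so the $j$th term on the right is $o(|\beta|)$. Otherwise, one of $h_{u,\beta}J_{j,\beta}$ and $h_{u,\beta}(1-J_{j,\beta})$ has mean at most $\varepsilon+\alpha|\beta|$. By (A.5) and $E(\dot l_j\mid X)=0$, the term is then at most $\eta(\varepsilon+\alpha|\beta|)|\beta|+o(|\beta|)$. Since $\varepsilon$ is arbitrary,

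$$
P\phi_{u,\beta}=-\beta'\sum_jC_j(u)E(\dot l_jh_{u,\beta}J_{j,\beta})+o(|\beta|).
$$

Finally, (A.4) holds for $h$ and $g$ because $p_0$ and $Cp_0$ are Lipschitz. As $J_{1,\beta}=g_{(u_1,1),\beta}$ and $J_{2,\beta}=g_{(1,u_2),\beta}$, the indicators $h_{u,\beta}J_{j,\beta}$ and $h_uJ_{j,0}$ differ with probability $O(|\beta|)$. Replacing one by the other costs $O\{|\beta|\,\eta(O(|\beta|))\}=o(|\beta|)$. This proves (4) with the stated $\dot\phi$, which is bounded by $\sum_jE|\dot l_j|$. ∎

## References

Bahadur, R. R. (1966), "A Note on Quantiles in Large Samples," *The Annals of Mathematical Statistics*, 37, 577–580.

Cox, D. R., and Snell, E. J. (1968), "A General Definition of Residuals," *Journal of the Royal Statistical Society, Series B*, 30, 248–265.

Durbin, J. (1973), "Weak Convergence of the Sample Distribution Function When Parameters Are Estimated," *The Annals of Statistics*, 1, 279–290.

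Ghoudi, K., and Rémillard, B. (1998), "Empirical Processes Based on Pseudo-Observations," in *Asymptotic Methods in Probability and Statistics*, Amsterdam: North-Holland, pp. 171–197.

Loynes, R. M. (1980), "The Empirical Distribution Function of Residuals From Generalised Regression," *The Annals of Statistics*, 8, 285–298.

Segers, J. (2012), "Asymptotics of Empirical Copula Processes Under Non-Restrictive Smoothness Assumptions," *Bernoulli*, 18, 764–782.

van der Vaart, A. W., and Wellner, J. A. (1996), *Weak Convergence and Empirical Processes*, New York: Springer.

van der Vaart, A. W., and Wellner, J. A. (2007), "Empirical Processes Indexed by Estimated Functions," in *Asymptotics: Particles, Processes and Inverse Problems*, IMS Lecture Notes–Monograph Series (Vol. 55), pp. 234–252.

Yang, L. (2020), "Nonparametric Copula Estimation for Mixed Insurance Claim Data," *Journal of Business & Economic Statistics*, DOI: 10.1080/07350015.2020.1835668; in print as 40 (2022), 537–546. Statements are cited from the online version of November 2020.
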